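\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\LARGE\bf Size-independent distortion in planar undirected formations with miscalibrated sensors, and logarithmic bounds in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how far the choice of the graph and of its positive weights can reduce the distortion that sensor scale factors and misalignments cause in undirected displacement-consensus-based formation control. We first prove that every shape of $n$ distinct points in the plane admits a crossing-free weighted graph with the following property. If each agent has a constant calibration error of size at most $\epsilon\le1/4$, then the steady-state relative position of any two agents differs from the desired one by at most $C\epsilon$ times its length. The constant $C$ depends neither on $n$ nor on the shape, whereas every tree on a regular polygon with $n\ge6$ vertices has a factor of at least $n/\pi$. We then show that the factor $C\log n$ is achievable in every dimension, and that it is optimal up to a factor of order $(\log\log n)^{3/2}$ if the dimension may grow with $n$. The designs come from fixed-point arguments and assume no limit on the sensing range.
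\end{abstract}

\section{Introduction}
A robot swarm is scalable only if its members do not need better hardware as their number grows. This requirement is delicate in formation control, because undirected controllers are sensitive to disagreements between the sensors of neighboring robots. Mismatched distances set a rigid formation in motion \cite{mou}, and mismatched compasses make a displacement-based formation drift with a wrong shape \cite{meng}. The stability of consensus under misaligned frames has been studied in \cite{ahn}, and closed-form steady states under linear sensing imperfections are available in \cite{xu}. Local estimators can stop the motion, although the formation then settles at the shape perceived by a subset of the biased sensors \cite{geom}.

This paper concerns the displacement-consensus-based controller \cite{oh} under the sensing model of Garcia de Marina \cite{source}, where each agent has its own scale factor and misalignment. That work computes the distorted shape and the residual velocity on trees, and it leaves open how to choose the graph and the weights for robustness. The question matters because a small calibration error need not cause a small distortion. Errors accumulate along the graph, so that the relative error between two nearby agents can be $n$ times the error of the sensors. We call the worst ratio between these two errors the \emph{amplification factor}, and we ask how small it can be made with constant, symmetric and positive weights.

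We make three contributions. Firstly, every planar shape has a crossing-free design whose amplification factor is below an absolute constant (Theorem~\ref{thm:plane}). Sensors of one fixed accuracy therefore suffice for the steady state of planar swarms of any size and any geometry. Secondly, every shape in every dimension has a design with factor $O(\log n)$ (Theorem~\ref{thm:any}). Thirdly, there are shapes in dimension $2\log_2n$ for which every design has a factor of order at least $\log n/(\log\log n)^{3/2}$ (Theorem~\ref{thm:lower}). The designs depend on the target shape but not on the errors. They may contain long edges, and we prove their existence without giving an efficient algorithm.

Several of our tools come from other areas. The planar weights are the Maxwell--Cremona weights of a power diagram, whose relation with the linearized Monge--Amp\`ere operator is developed in \cite{tutte} under a uniform convexity assumption. Lipschitz estimates for graph Laplacians are also known for random point clouds \cite{calder}. We need an estimate with no assumption on the points, and we obtain it by choosing the areas of the cells. Our arguments on saddle surfaces follow an idea of Rad\'o \cite[Ch.~12]{gt}. In higher dimensions we borrow the heat-kernel entropy argument used in \cite{ggns} for the localization of electrical flows; see \cite{routing} for a related choice of conductances in routing. In both cases we turn an average bound into a uniform one by reweighting, in the spirit of Lewis' change of density \cite{lewis}.

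\section{Preliminaries}
\subsection{Notation}
There are $n\ge2$ agents in $\R^m$. We write $\overline A:=A\otimes I_m$, and $\|\cdot\|$ for the Euclidean and spectral norms. The vectors $e_1,e_2,\dots$ are the standard basis. For a region or a curve, $|\cdot|$ is its area or its length. The closed unit disk is $\D$, and $B_r(q)$ is the open disk with center $q$ and radius $r$. The letter $C$ stands for positive absolute constants that may change from line to line.

\subsection{Graph theory}
A \emph{design} is a connected undirected graph on $\{1,\dots,n\}$ with weights $\omega_{ij}=\omega_{ji}>0$ on its edges. We set $\omega_{ij}=0$ for the remaining pairs. Its Laplacian is given by $(Lu)_i=\sum_j\omega_{ij}(u_i-u_j)$, with pseudoinverse $L^\dagger$ and smallest positive eigenvalue $\lambda_2$.

We use the following facts on electrical networks \cite{lp}. The currents $\omega_{ij}(u_i-u_j)$ are the unique minimizer of the energy $\sum_{i<j}I_{ij}^2/\omega_{ij}$ among the flows $I$ on the edges with divergence $Lu$ (Thomson's principle). The effective resistances $r_{ij}$ satisfy $|u_i-u_j|\le r_{ij}\sum_k|(Lu)_k|$ and $\sum_{i<j}\omega_{ij}r_{ij}=n-1$ (Foster's identity).

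\section{Formation control with imperfect sensing}
\subsection{Agents' dynamics and steady state}
A \emph{reference shape} $p^*$ consists of distinct points $p_1^*,\dots,p_n^*\in\R^m$. Let $z_{ij}^*:=p_i^*-p_j^*$ and $d_{ij}:=\|z_{ij}^*\|$. As in \cite{source}, agent $i$ measures relative positions through a constant matrix $A_i=a_iR_i$, with $a_i>0$ and $R_i\in SO(m)$. The closed loop is
\begin{equation}
\dot p_i=-\sum_j\omega_{ij}\big(A_i(p_i-p_j)-z_{ij}^*\big).
\label{eq:loop}
\end{equation}
The sensors are \emph{$\epsilon$-accurate} if $\|A_i-I_m\|\le\epsilon$ for all $i$. We always assume $0<\epsilon\le1/4$, and we set
\[
f_i:=\sum_j\omega_{ij}z_{ij}^*,\quad F:=\sum_i\|f_i\|,\quad E_i:=A_i^{-1}-I_m.
\]
The next lemma is the steady-state computation of \cite{source}, written for graphs that may have cycles.

\begin{lemma}
\label{lem:steady}
For $\epsilon$-accurate sensors, every solution of (\ref{eq:loop}) satisfies $\dot p_i\to\tilde v^*$ and $p_i-p_j\to\tilde z_{ij}^*:=\tilde p_i^*-\tilde p_j^*$ at an exponential rate of at least $(1-\epsilon)\lambda_2$, where
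\begin{align}
\tilde v^*&=\Big(\sum_iA_i^{-1}\Big)^{-1}\sum_iE_if_i,\label{eq:v}\\
\big(\overline L(\tilde p^*-p^*)\big)_i&=E_if_i-A_i^{-1}\tilde v^*.\label{eq:shape}
\end{align}
\end{lemma}
\begin{proof}
Since $\|E_i\|\le4\epsilon/3\le1/3$, the inverse in (\ref{eq:v}) exists. The right-hand sides of (\ref{eq:shape}) add up to zero, so $\tilde p^*$ exists and is unique up to a translation. By substitution, $\tilde p_i^*+t\tilde v^*$ solves (\ref{eq:loop}). For the difference $x$ of two solutions, $V=x^T\overline Lx$ satisfies $\dot V\le-2(1-\epsilon)\|\overline Lx\|^2\le-2(1-\epsilon)\lambda_2V$.
\end{proof}

\subsection{The amplification factor}
\begin{defn}
The \emph{amplification factor} $K$ of a design for $p^*$ is the smallest number such that
\[
\|\tilde z_{ij}^*-z_{ij}^*\|\le K\epsilon\,d_{ij}
\]
for all $\epsilon\le1/4$, all $\epsilon$-accurate sensors, and all pairs $i\ne j$, whether they are neighbors or not.
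\end{defn}

In particular, no two agents coincide in the steady state if $K\epsilon<1$. A common scale factor shows that $K\ge1$. Multiplying all the weights by the same number does not change $K$, so a high gain does not help.

For $u\in\R^n$, let $\Lip(u):=\max_{i\ne j}|u_i-u_j|/d_{ij}$.

\begin{defn}
A design is \emph{$(\alpha,H)$-regular} if there is a probability vector $\mu$, with $\mu_i\ge1/(4n)$ and $\|f_i\|\le\alpha\mu_i$ for all $i$, such that
\[
|(Lu)_i|\le\mu_i\ \text{ for all }i\quad\Longrightarrow\quad\Lip(u)\le H.
\]
\end{defn}

\begin{lemma}
\label{lem:reduce}
(a) An $(\alpha,H)$-regular design satisfies $K\le12\alpha H$ and $\|\tilde v^*\|\le8\alpha H\epsilon\lambda_2\diam(p^*)$.

(b) For any design, if $|g_i|\le\|f_i\|$ for all $i$, then $\Lip(L^\dagger g)\le K$.
\end{lemma}
\begin{proof}
(a) Equation (\ref{eq:v}) gives $\|\tilde v^*\|\le2\epsilon F/n\le2\epsilon\alpha/n$. Hence the right-hand side of (\ref{eq:shape}) has norm at most $12\epsilon\alpha\mu_i$. Applying regularity to the component of $\tilde p^*-p^*$ along any unit vector yields the bound on $K$. An eigenvector $u$ for $\lambda_2$ with $\max_i|u_i|=1$ changes sign and satisfies $|(Lu)_i|\le4n\lambda_2\mu_i$. Thus $1\le4n\lambda_2H\diam(p^*)$, which gives the bound on $\tilde v^*$.

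(b) Let $A_i$ map $f_i$ to $f_i-\epsilon g_ie_1$ by a scaling and a rotation in the span of these two vectors, with $A_i=I_m$ if $f_i=0$. These sensors are $\epsilon$-accurate, and $E_if_i=\epsilon g_ie_1+O(\epsilon^2)$. By (\ref{eq:shape}), $\tilde p_i^*-p_i^*=\epsilon(L^\dagger g)_ie_1+O(\epsilon^2)$ up to a translation. Now let $\epsilon\to0$.
\end{proof}

\subsection{Why are trees not enough?}
\begin{proposition}
\label{prop:tree}
If $p^*$ is a regular polygon with $n\ge6$ vertices, then every design on a tree has $K\ge n/\pi$.
\end{proposition}
\begin{proof}
Let $a=i_0,\dots,i_r=b$ be a path of the tree and $\varphi=L^\dagger(e_a-e_b)$. Put $t_k=\omega_{i_{k-1}i_k}d_{i_{k-1}i_k}$ and $t_0=t_{r+1}=0$. On the subtree hanging from $i_k$, the vector $\varphi$ is constant and the sum of the $f_i$ has norm at least $|t_{k+1}-t_k|$. The length of the path is therefore
\begin{align*}
\sum_{k=1}^rt_k(\varphi_{i_{k-1}}-\varphi_{i_k})&=\sum_{k=0}^r(t_{k+1}-t_k)\varphi_{i_k}\\
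&\le\sum_i\|f_i\||\varphi_i|\le Kd_{ab},
\end{align*}
by Lemma~\ref{lem:reduce}(b). The rest is the usual dilation argument for trees \cite{eppstein}. Take unit circumradius, and a node whose removal leaves components with at most $n/2$ nodes. More than $n/2$ consecutive vertices are at distance at least one from it, so two adjacent ones lie in different components. Their distance is at most $2\pi/n$, and their path has length at least $2$.
\end{proof}

\section{Robust designs in the plane}
In this section $m=2$. We assign to each agent a cell of a partition of $\D$. We show that $\Lip(u)$ is controlled by the worst cell, and that the average cell is good for every partition of this type. We then choose the areas so that the worst cell is comparable to the average one.

\subsection{Weights from a power diagram}
For $c\in\R^n$, let $\ell_i(y):=p_i^*\cdot y-c_i$ and
\[
V_i:=\{y\in\D:\ell_i(y)\ge\ell_j(y)\text{ for all }j\}.
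\]
We only consider vectors $c$ for which all these convex cells have positive area. Let $S_{ij}:=V_i\cap V_j$, with midpoint $y_{ij}$ when it is nonempty, and let $\Gamma_i:=V_i\cap\partial\D$. We define
\begin{equation}
\omega_{ij}:=\frac{|S_{ij}|}{d_{ij}},\qquad
\nabla_iu:=\frac1{|V_i|}\sum_j\omega_{ij}(u_j-u_i)y_{ij}.
\label{eq:weights}
\end{equation}
The vector $\nabla_iu$ plays the role of the mean gradient of $u$ on $V_i$. The graph is connected. Its edges belong to the regular subdivision dual to the diagram, so its straight-line drawing on $p^*$ has no crossings. The outer normal of $V_i$ on $S_{ij}$ is $-z_{ij}^*/d_{ij}$, and the divergence theorem gives
\begin{equation}
f_i=\int_{\Gamma_i}y,\qquad\|f_i\|\le|\Gamma_i|.
\label{eq:force}
\end{equation}

Any positive areas with sum $\pi$ are realized by some $c$, and they determine the cells \cite{aha}. By connectivity they also determine $c$ up to a constant. Since $|c_i-c_j|\le d_{ij}$, this uniqueness implies continuous dependence on the areas. Positive areas also imply that no three $\ell_i$ agree on a whole line, and that each line $\{\ell_i=\ell_j\}$ meets the interior of $\D$. Hence $|V_i|$, $|\Gamma_i|$, $\omega_{ij}$ and $\omega_{ij}y_{ij}$ are continuous in $c$.

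\subsection{A maximum principle for the gradient}
\begin{lemma}
\label{lem:max}
With the weights (\ref{eq:weights}), every $u\in\R^n$ satisfies
\[
\Lip(u)\le\max_i\Big(\|\nabla_iu\|+\frac{|(Lu)_i|}{|V_i|}\Big).
\]
\end{lemma}
\begin{proof}
By continuity we may take $c$ generic. Then the $p_i^*$ whose cells share a point are affinely independent, and no point of $\partial\D$ lies in three cells.

We first extend $u$ to the plane. For $x\in\R^2$, minimize $\sum_i\lambda_ic_i+\|x-\sum_i\lambda_ip_i^*\|$ over probability vectors $\lambda$. The dual problem maximizes $x\cdot y-\max_i\ell_i(y)$ over $\D$. A pair $(\lambda,y)$ is optimal exactly when $\lambda$ is supported on $\{i:y\in V_i\}$ and
\[
x=\sum_i\lambda_ip_i^*+ty,\qquad t\ge0,\quad t(1-\|y\|)=0.
\]
These conditions determine $\lambda$ from $x$ and $y$, because $z_{ij}^*$ is not parallel to $y$ when $y\in S_{ij}\cap\partial\D$. Thus the minimizer $\lambda(x)$ is unique, and so it is continuous. The function $U(x):=\sum_i\lambda_i(x)u_i$ satisfies $U(p_i^*)=u_i$ and is affine on every edge of the graph. The plane is covered by finitely many triangles with vertices in $p^*$, half-strips $[p_i^*,p_j^*]+\R_+y$ with $y\in S_{ij}\cap\partial\D$, and sectors $p_i^*+\R_+\Gamma_i$. The function $U$ is affine on each piece, constant along $y$ on each half-strip, and constant on each sector.

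Let $\xi$ be a gradient of largest norm among the pieces, so that $\Lip(u)\le\|\xi\|$. We may assume $\xi\ne0$. The function $W(x):=U(x)-\xi\cdot x$ is nonincreasing in the direction $\xi$. It is constant on a triangle or on a half-strip orthogonal to $\xi$.

This piece has a vertex $p_i^*$ such that $W\equiv W(p_i^*)$ in a neighborhood of $p_i^*-t\xi$, for some $t\ne0$. Indeed, if no side is parallel to $\xi$, then the line with direction $\xi$ through one of the vertices meets the interior of the piece. If a side is parallel to $\xi$, then the piece across it also has gradient $\xi$, by maximality, and either end of that side will do. Replacing $u$ by $-u$ if necessary, we have $t>0$. Then $W(x)\le W(x-t\xi)=W(p_i^*)$ for $x$ near $p_i^*$. Following the edges and the rays that leave $p_i^*$, we obtain
\[
b_j:=\omega_{ij}\big(\xi\cdot z_{ji}^*-u_j+u_i\big)\ge0,\qquad\xi\cdot y\ge0\ \text{ on }\Gamma_i.
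\]
The divergence theorem on $V_i$ gives
\begin{align*}
\sum_jb_j+\int_{\Gamma_i}\xi\cdot y&=(Lu)_i,\\
\sum_jb_jy_{ij}+\int_{\Gamma_i}(\xi\cdot y)y&=|V_i|(\xi-\nabla_iu).
\end{align*}
Since $\|y\|\le1$ on $\D$, it follows that $|V_i|\,\|\xi-\nabla_iu\|\le(Lu)_i$.
\end{proof}

\subsection{The mean length of a flow}
We first bound the average cell in a smooth version of the network. On the unit circle we fix the probability density $\beta(\theta):=\pi^{-1}\sin^2(2\theta)$. Note that $\beta/\sin\theta$ and $\beta/\cos\theta$ are smooth and bounded by one in absolute value.

\begin{lemma}
\label{lem:flow}
Let $\phi$ be real analytic on $\R^2$ with positive definite Hessian $Q$. For $\|q\|<1$, let $X^q$ be the field of the form $-Q^{-1}\nabla G$ on $\D$ with divergence $\delta_q$ and outer normal component $\beta$. Then
\[
\int_\D\|X^q\|\le C\Lambda^2,\qquad\Lambda=\Lambda(q):=\log\frac4{1-\|q\|},
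\]
where $C$ does not depend on $\phi$.
\end{lemma}
\begin{proof}
Write $X=X^q$. We use elliptic regularity only qualitatively. The field $X$ is analytic on $\D\setminus\{q\}$, up to the boundary. As $\rho\to0$, the field $\rho X(q+\rho y)$ converges in $C^1$ on the unit circle to a positive multiple of $y/(y^TQ(q)y)$.

Let $s$ be the stream function, $\nabla s=(-X_2,X_1)$, which increases by one on each turn around $q$. Let $M$ be the cofactor matrix of $Q$. Its rows are divergence free because $Q$ is a Hessian. Since $M\nabla s=(\partial_2G,-\partial_1G)$, the field $M\nabla s$ has zero flux around $q$, and away from $q$
\[
\mathcal Ls:=\operatorname{div}(M\nabla s)=\operatorname{tr}(M\nabla^2s)=0.
\]
Affine functions also solve this equation. Its solutions obey the maximum principle and have a nonpositive Hessian determinant. Near a critical point, a nonconstant solution is alternately above and below its critical value in at least four sectors \cite{am}.

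\emph{Step 1: winding at one scale.} Let $s^r$ be the analogous stream function on $B=B_r(q)$ with uniform outflow. Normalize it so that the single-valued function $\sigma_r:=s^r-\arg(y-q)/(2\pi)$ vanishes on $\partial B$. We claim that
\begin{equation}
|\sigma_r(y^0)|\le C\quad\text{if }r/2\le\|y^0-q\|<r.
\label{eq:winding}
\end{equation}
For this step, choose coordinates with $y^0=0$ and $q=(d,0)$, $d>0$. Let $h$ be the Green function, with $-\mathcal Lh=\delta_0$ in $B$ and $h=0$ on $\partial B$. Testing with $(r^2-\|y-q\|^2)/2$ gives
\begin{equation}
\int_Bh\operatorname{tr}M\le r^2/2.
\label{eq:green}
\end{equation}
On $B\cap\{y_1>0\}$, let $h^*$ be the stream function of $M\nabla h$ that vanishes at $(d+r,0)$. Its total variation along an arc of a level curve of $h$, including $\partial B$, is at most one.

Apply Green's identity to $h$ and $s^r$ on $B$ slit from $q$ to $(d+r,0)$. The circle $\partial B$ contributes a number in $[0,1]$. The slit contributes the flux of $M\nabla h$ across it, which is $\pm h^*(q)$. A shrinking circle around $q$ contributes nothing, because $M\nabla s^r$ has zero flux there and is $O(1/\|y-q\|)$. Hence $|\sigma_r(0)|\le1+|h^*(q)|$.

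Let $t=h(q)$. By the maximum principle the sets $\{h>t\}$ and $\{h<t\}$ are connected. Hence $\{h=t\}$ contains no critical point, and it is a smooth Jordan curve around the origin. Follow it from $q$ until it first reaches $y_1=d/3$. The last part $\Sigma$ of this arc crosses the strip $d/3<y_1<2d/3$. Let $\Omega$ be the part of the strip in $B$ that lies above $\Sigma$. Take a smooth $\chi(y_1)\ge0$ supported in $(d/3,2d/3)$, with integral one, $\chi\le C/d$ and $|\chi'|\le C/d^2$. By Stokes' theorem,
\[
N:=\int_\Omega\chi\,e_1^TM\nabla h=-\int_{\partial\Omega}\chi h^*\,dy_1.
\]
The upper boundary contributes at most one in absolute value. An integration by parts along $\Sigma$, oriented from left to right, shows that $\int_\Sigma\chi h^*dy_1$ is within one of $h^*(q)$. Thus $|h^*(q)|\le2+|N|$.

The function $\hat h:=\min\{h,|h-t|\}$ vanishes on $\Sigma$ and on $\partial B$. Its gradient is $-\nabla h$ on the band $P:=\{t/2<h<t\}$ and $\nabla h$ elsewhere. Since $Me_1$ is divergence free,
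\[
N=-\int_\Omega\hat h\,\chi'M_{11}+2\int_{\Omega\cap P}\chi\,e_1^TM\nabla h.
\]
By (\ref{eq:green}), the first term is at most $Cr^2/d^2$ in absolute value, and $\int_PM_{11}\le r^2/t$. The flux through each level curve is one, so $\int_P\nabla h^TM\nabla h=t/2$. By Cauchy--Schwarz, the second term is at most $Cr/d$ in absolute value. This proves (\ref{eq:winding}).

\emph{Step 2: oscillation of $s$.} The difference $\sigma_r-\sigma_{r/2}$ is a smooth solution on all of $B_{r/2}(q)$. By (\ref{eq:winding}) and the maximum principle it is bounded by $C$. Summing over dyadic radii gives $|\sigma_2(y)|\le C\log(4/\|y-q\|)$. Normalize $\sigma:=s-\arg(y-q)/(2\pi)$ so that $|\sigma|\le1$ on $\partial\D$. Then $\sigma-\sigma_2$ is a smooth solution on $\D$, bounded by $C\Lambda$. Put $w:=y_1-q_1$. For $0<d\le2$, the oscillation of $s$ on each cap $\D\cap\{\pm w\ge d/2\}$ is therefore at most
\[
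O_d:=C\big(\Lambda+\log(4/d)\big).
\]

\emph{Step 3: points where the flow is vertical.} Write $s_k=\partial_ks$. We claim that
\begin{equation}
w^2\le C\Lambda^2(1+|s_1|)^{-3/2}
\label{eq:vertical}
\end{equation}
at $\pm e_1$ and at every interior zero of $s_2$. By symmetry, let $y^0$ be such a point with $w(y^0)=d>0$, and consider the cap $\D\cap\{w\ge d/2\}$. It suffices to prove $|s_1(y^0)|\le b:=\max\{1,2O_d/d\}$, because $b\le C\Lambda d^{-4/3}$.

Along the unit circle, $|ds|=\beta|d\theta|\le|dy_1|$. Hence $|s-s(e_1)|\le b(1-y_1)$ on the boundary of the cap, and so on the whole cap. This settles the case $y^0=e_1$.

Suppose that $y^0$ is interior and $|s_1(y^0)|>b$. The solution $s-s(y^0)-s_1(y^0)(w-d)$ has a strict constant sign on the chord of the cap. It is also strictly monotone on both arcs from the chord to $e_1$. Thus it changes sign at most twice on the boundary. However, it has a critical zero at $y^0$. By the maximum principle, each of four alternating sectors at $y^0$ is joined to the boundary by a path of constant sign. This forces four sign changes, a contradiction.

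\emph{Step 4: integration.} Let $\Omega$ now be the subset of $\D\setminus B_\rho(q)$ where $s_2>0$, with $\rho$ small. By analyticity, its oriented boundary consists of finitely many arcs of the two circles and a finite union $Z$ of interior arcs on which $s_2=0$. We have $\int_\Omega s_2=\int_{\partial\Omega}w\,ds$, and the circles contribute at most $2+O(\rho)$. On $Z$,
\[
w\,ds=\tfrac12d(w^2s_1)-\tfrac12w^2ds_1.
\]
The form $ds_1$ has a constant sign on $Z$. Indeed, where $\nabla s_2\ne0$ the oriented tangent is a positive multiple of $(\partial_2s_2,-\partial_1s_2)$, on which $ds_1$ equals $\det\nabla^2s\le0$. Where $\nabla s_2=0$, the equation gives $\nabla^2s=0$. Let $\Psi(x):=\int_0^x(1+|t|)^{-3/2}dt$, so that $|\Psi|\le2$. By (\ref{eq:vertical}),
\[
\Big|\int_Zw\,ds\Big|\le\Big|\int_Zd(w^2s_1)\Big|+C\Lambda^2\Big|\int_Zd\Psi(s_1)\Big|.
\]
Both integrals on the right are alternating sums over the endpoints of the circular arcs of $\partial\Omega$, where $s_2=0$. At an endpoint on $\partial\D$ other than $\pm e_1$, the boundary condition gives $s_1=-\beta/\sin\theta$. This is a fixed smooth function, so these endpoints contribute at most $C$ to each sum. The small circle has exactly two endpoints, by the asymptotics of $X$. At these two and at $\pm e_1$ we use (\ref{eq:vertical}) and $|\Psi|\le2$. Hence $\int_\Omega s_2\le C\Lambda^2$.

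The set where $s_2<0$ is treated in the same way. Letting $\rho\to0$ bounds $\int_\D|X_1|$, and exchanging the coordinates bounds $\int_\D|X_2|$.
\end{proof}

We now return to the network (\ref{eq:weights}), and we define
\[
H_i:=\max\big\{\|\nabla_iu\|:\ |(Lu)_k|\le|V_k|\text{ for all }k\big\}.
\]

\begin{lemma}
\label{lem:average}
Every power diagram with cells of positive area satisfies $\sum_i|V_i|H_i\le C$.
\end{lemma}
\begin{proof}
Fix $k$ and a smooth probability density $\rho_k\le2/|V_k|$ supported in the interior of $V_k$. Let $\gamma$ be the signed measure $\rho_k\,dy-\beta\,d\theta$. Let $u^k$ solve $(Lu^k)_i=\gamma(V_i)$, with currents $I_{ij}$ and energy $\mathcal W$. We will show that
\begin{equation}
\sum_i|V_i|\,\|\nabla_iu^k\|\le2+C\int\rho_k\Lambda^2.
\label{eq:onesource}
\end{equation}
This suffices. If $Lu=g$, then $\sum_kg_k=0$, so $u=\sum_kg_ku^k$ up to a constant. Hence $H_i\le\sum_k|V_k|\,\|\nabla_iu^k\|$, and $\sum_i|V_i|H_i\le2\pi+C\int_\D\Lambda^2\le C$.

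For $\tau>0$, let
\[
\phi:=\tau\log\sum_ie^{\ell_i/\tau}+\frac\tau2\|y\|^2,\qquad\psi_i:=\frac{e^{\ell_i/\tau}}{\sum_je^{\ell_j/\tau}}.
\]
Then $\nabla\psi_i=\tau^{-1}\sum_j\psi_i\psi_jz_{ij}^*$ and
\[
Q=\tau I_2+\tau^{-1}\sum_{i<j}\psi_i\psi_jz_{ij}^*z_{ij}^{*T}.
\]
As $\tau\to0$, the measure $\nu_{ij}:=\tau^{-1}\psi_i\psi_j\,dy$ on $\D$ converges weakly to $1/d_{ij}$ times the length measure of $S_{ij}$, whose mass is $\omega_{ij}$. This follows by dominated convergence in the normal variable $x=(\ell_i-\ell_j)/\tau$, since $\psi_i\psi_j\le e^x/(1+e^x)^2$.

Let $X:=\int\rho_k(q)X^q\,dq$. Since $QX$ is a gradient, $X$ minimizes $\int X^TQX$ among the fields with divergence $\rho_k$ and outflow $\beta$. For a fixed smooth competitor $Y$, this energy tends to $\sum_{i<j}d_{ij}\int_{S_{ij}}Y_\perp^2$, where $Y_\perp$ is the normal component from $V_i$ to $V_j$. The limit would equal $\mathcal W$ if $Y_\perp=I_{ij}/|S_{ij}|$.

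The difference between these two densities has zero integral around every cell. It is therefore the tangential derivative of a Lipschitz function on the union of the cell boundaries that vanishes on $\partial\D$. Approximate this function in the Sobolev space $W^{1,2}$ by functions that are smooth on the sides and constant near their ends. These extend to smooth functions vanishing near $\partial\D$, and adding their rotated gradients to $Y$ preserves the constraints. Writing $t_{ij}:=X\cdot z_{ji}^*$, we conclude that
\begin{equation}
\limsup_{\tau\to0}\sum_{i<j}\int t_{ij}^2\,d\nu_{ij}\le\mathcal W.
\label{eq:energy}
\end{equation}

For every affine function $\zeta$, the divergence theorem gives
\begin{equation}
\sum_j\int\zeta t_{ij}\,d\nu_{ij}=\int\zeta\psi_i\,d\gamma+\int\psi_iX\cdot\nabla\zeta.
\label{eq:test}
\end{equation}
If $\omega_{ij}=0$, then $\int|t_{ij}|d\nu_{ij}\to0$ by (\ref{eq:energy}). Taking $\zeta=1$, we see that every limit point of the numbers $\int t_{ij}d\nu_{ij}$ is a flow on the graph with divergence $Lu^k$. Its energy is at most $\mathcal W$, by Cauchy--Schwarz and (\ref{eq:energy}). By Thomson's principle it is the flow $I$, and the variance of $t_{ij}$ under $\nu_{ij}$ tends to zero on every edge. Hence $\int y\,t_{ij}d\nu_{ij}\to I_{ij}y_{ij}$.

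Finally, take $\zeta=y_1,y_2$ in (\ref{eq:test}). The left-hand side tends to $-|V_i|\nabla_iu^k$. Since $\sum_i\psi_i=1$, the norms of the right-hand sides add up to at most $2+\int\|X\|$. Lemma~\ref{lem:flow} now gives (\ref{eq:onesource}).
\end{proof}

\subsection{Choice of the areas}
\begin{theorem}
\label{thm:plane}
There is an absolute constant $C$ with the following property. Every reference shape $p^*$ of $n\ge2$ distinct points in $\R^2$ has a design whose straight-line drawing on $p^*$ has no crossings, and for which $K\le C$. For $\epsilon$-accurate sensors with $\epsilon\le1/4$, this design also satisfies $\|\tilde v^*\|\le C\epsilon\lambda_2\diam(p^*)$.
\end{theorem}
\begin{proof}
For a probability vector $\mu$ with all $\mu_i\ge1/(4n)$, take the diagram with $|V_i|=\pi\mu_i$ and set
\[
\mu_i':=\frac1{4n}+\frac{|\Gamma_i|}{8\pi}+\frac{\mu_i(1+H_i)}{2\sum_j\mu_j(1+H_j)}.
\]
This is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point $\mu'=\mu$. There, the last term is at most $\mu_i$, so Lemma~\ref{lem:average} gives
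\[
1+H_i\le2\sum_j\mu_j(1+H_j)\le C\quad\text{for every }i.
\]
By Lemma~\ref{lem:max}, $|(Lu)_i|\le\mu_i$ for all $i$ implies $\Lip(u)\le C$. By (\ref{eq:force}), $\|f_i\|\le|\Gamma_i|\le8\pi\mu_i$. The design is thus $(8\pi,C)$-regular, and Lemma~\ref{lem:reduce}(a) applies.
\end{proof}

The graph has fewer than $3n$ edges. The proof of Lemma~\ref{lem:reduce}(a) does not use the form $A_i=a_iR_i$, so the result also covers shears and a different scale factor on each axis.

\begin{remark}
The velocity bound says that, during one time constant $1/\lambda_2$, the formation drifts by at most $C\epsilon$ times its diameter. For any design, the sensors in the proof of Lemma~\ref{lem:reduce}(b) with $g_i=\|f_i\|$ give $\|\tilde v^*\|=\epsilon F/n+O(\epsilon^2)$. If $p^*$ is centered, then $F\diam(p^*)\ge\sum_if_i\cdot p_i^*\ge\lambda_2\sum_i\|p_i^*\|^2$. The bound therefore has the optimal order whenever the root-mean-square radius of the shape is comparable to its diameter.
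\end{remark}

\section{Robust designs in $m$ dimensions}
\subsection{The square root of a Laplacian}
The proofs of Lemmas~\ref{lem:max} and \ref{lem:flow} rely on planar topology. In general dimension we use an auxiliary Markov chain, whose square root provides the weights. Let $\Delta$ be the ratio between the largest and the smallest distance in $p^*$.

\begin{theorem}
\label{thm:any}
Every reference shape of $n\ge2$ distinct points in $\R^m$ has a design with $K\le C\log n$, where $C$ does not depend on $m$. The design can be chosen with at most $C_m\,n(\log n)^m(\log2\Delta)^{m+1}$ edges, where $C_m$ depends only on $m$.
\end{theorem}
\begin{proof}
Let $e=\{a,b\}$ range over the $N=\binom n2$ pairs. Take probability vectors $(x_e)$ and $(\mu_i)$ with $x_e\ge1/(2N)$ and $\mu_i\ge1/(3n)$. Let $L_0$ be the Laplacian with weights $w_e:=x_e/d_e^2$ and effective resistances $r_e$. The operator $\mathcal A:=\operatorname{diag}(\mu)^{-1}L_0$ is self-adjoint for the inner product weighted by $\mu$, and $P_t:=e^{-t\mathcal A}$ is a Markov kernel. Bochner's formula $\sqrt\lambda=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t\lambda})t^{-3/2}dt$ shows that $L:=\operatorname{diag}(\mu)\mathcal A^{1/2}$ is the Laplacian of the symmetric positive weights
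\begin{equation}
\omega_{ij}=(4\pi)^{-1/2}\int_0^\infty\mu_iP_t(i,j)\,t^{-3/2}dt.
\label{eq:root}
\end{equation}
By Cauchy--Schwarz,
\begin{equation}
F^2\le\sum_i\mu_i\|(\mathcal A^{1/2}p^*)_i\|^2=\sum_ew_ed_e^2=1.
\label{eq:F}
\end{equation}
Define
\[
\vartheta_e(t):=\sum_i|P_t(a,i)-P_t(b,i)|,\quad D_e:=\int_0^\infty\frac{\vartheta_e(t)}{\sqrt t}dt.
\]
If $(Lu)_i=\mu_ig_i$ with all $|g_i|\le1$, then $u=\pi^{-1/2}\int_0^\infty P_tg\,t^{-1/2}dt$ up to a constant. Hence $|u_a-u_b|\le D_e$.

\emph{Step 1: an average bound.} The entropy $\sum_a\mu_ah_a\log h_a$ of the density $h_a=P_t(a,i)/\mu_i$ decreases from $\log(1/\mu_i)$ to zero, at the rate $\sum_ew_e(h_a-h_b)\log(h_a/h_b)$. Multiply by $\mu_i$, sum over $i$, and apply Pinsker's inequality to the rows $a$ and $b$ of $P_t$ in both orders. We obtain
\[
\sum_ew_e\int_0^\infty\vartheta_e^2\,dt\le\sum_i\mu_i\log\frac1{\mu_i}\le\log n.
\]
We also have $\vartheta_e(t)\le\min\{2,r_e/t\}$. Indeed, if all $|g_i|\le1$, then $\sum_i|(L_0P_tg)_i|=\sum_i\mu_i|(\mathcal AP_tg)_i|\le1/t$ by the spectral theorem. Splitting the integral at $r_e/n$ and $nr_e$ gives
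\[
D_e\le6\sqrt{r_e/n}+\Big(2\log n\int_0^\infty\vartheta_e^2\,dt\Big)^{1/2}.
\]
By Foster's identity, $S:=\sum_ew_eD_e^2\le(6+\sqrt2\log n)^2$.

\emph{Step 2: a uniform bound.} Let $T_i:=\sum_j\omega_{ij}d_{ij}$ and $T:=\sum_iT_i$. The numbers $S$, $F$ and $T$ are positive, and the map
\[
x_e'=\frac1{2N}+\frac{w_eD_e^2}{2S},\qquad\mu_i'=\frac13\Big(\frac1n+\frac{\|f_i\|}F+\frac{T_i}T\Big)
\]
is continuous. At a Brouwer fixed point we have $D_e^2\le2Sd_e^2$, $T_i\le3T\mu_i$ and, by (\ref{eq:F}), $\|f_i\|\le3\mu_i$. The design (\ref{eq:root}) is thus $(3,H)$-regular with $H=2\log n+9$.

\emph{Step 3: removing edges.} Since $1-e^{-t\lambda}\le t\lambda$, we have $\sum_{i,j}\mu_iP_t(i,j)d_{ij}^2\le2t$. Therefore
\[
\sum_{i,j}\mu_iP_t(i,j)d_{ij}\le\min\{2t/d_{\min},\sqrt{2t},d_{\max}\},
\]
and (\ref{eq:root}) gives $T\le C\log2\Delta$. Let $\eta:=1/(6H(1+T))$.

For each dyadic number $r$, partition $\R^m$ into cubes of diameter $\eta r$. Group the edges with length in $[r,2r)$ according to the two cubes that contain their ends. Each group is bipartite. By shifting weight alternately around its cycles, we reduce it to a forest while keeping the total weight of the group at every agent. Each agent takes part in at most $C_m\eta^{-m}$ groups for each $r$, which gives the stated number of edges.

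The new Laplacian $L'$ satisfies, for every $u$,
\[
|(L'u-Lu)_i|\le\eta T_i\Lip(u)\le\frac{\mu_i}{2H}\Lip(u).
\]
Thus $|(L'u)_i|\le\theta\mu_i$ for all $i$ implies $\Lip(u)\le H\theta+\Lip(u)/2$. The case $\theta=0$ shows that the new graph is connected. Applying the displayed bound to the components of $p^*$ shows that $f_i$ changes by at most $\mu_i$. The new design is $(4,2H)$-regular, and Lemma~\ref{lem:reduce}(a) completes the proof.
\end{proof}

\subsection{Is the logarithm necessary?}
The next shape is a circle with a small ripple at every scale, each in its own plane. The contributions of different edges to $f_i$ then cannot cancel.

\begin{theorem}
\label{thm:lower}
For every integer $J\ge2$, there is a reference shape of $n=2^J$ points in $\R^{2J}$ for which every design has
\[
K\ge\frac{J}{C(\log J)^{3/2}}.
\]
\end{theorem}
\begin{proof}
Place the agents at $s_i=i/n$ on the circle $\R/\mathbb Z$, whose distance we denote by $\rho$. Let $\zeta_k(s):=2^{-k}(\cos2^{k+1}\pi s,\sin2^{k+1}\pi s)$ and
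\[
p_i^*:=\big(\zeta_0,J^{-1/2}\zeta_1,\dots,J^{-1/2}\zeta_{J-1}\big)(s_i).
\]
Then $d_{ij}\le9\rho_{ij}$, where $\rho_{ij}:=\rho(s_i,s_j)$. Fix a design. For $0\le k<J$, let $T_i^k$ be the sum of $\omega_{ij}\rho_{ij}$ over the $j$ with $1/4<2^k\rho_{ij}\le1/2$. Every edge belongs to one such class. The component of $f_i$ along $\zeta_k(s_i)$ in the $k$th plane is at least
\[
J^{-1/2}2^{-k}\sum_j\omega_{ij}(1-\cos2^{k+1}\pi\rho_{ij})\ge J^{-1/2}T_i^k.
\]
Consequently,
\begin{equation}
\sum_k\theta_kT_i^k\le\|\theta\|\sqrt J\,\|f_i\|\quad\text{for all }\theta\in\R^J.
\label{eq:nocancel}
\end{equation}

Regard $\nu_i:=\|f_i\|$ as a measure on the circle. Let $b_k$ be the minimum of $\nu(I)/|I|$ over the half-open dyadic arcs $I$ of length $2^{-k}$, so that $F=b_0\ge b_1\ge\dots\ge b_J$. By Lemma~\ref{lem:reduce}(b), $\Lip(L^\dagger\nu)\le K$. Together with (\ref{eq:nocancel}), this gives $|\nu_i-F/n|\le K\sum_j\omega_{ij}d_{ij}\le9KJ\nu_i$. Hence
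\begin{equation}
b_J\ge F/(1+9KJ)>0.
\label{eq:base}
\end{equation}
We claim that, if $l$ exceeds an absolute constant and $k+l\le J$, then
\begin{equation}
b_k\ge\frac{l^{3/2}}{CK\sqrt J}\,b_{k+l}.
\label{eq:growth}
\end{equation}

Fix a dyadic arc $I$ of length $2^{-k}$. Split it into $2^l$ arcs $I_a$ of length $\delta=2^{-k-l}$, with centers $o_a$. Let $\sigma_a$ be the normalized restriction of $\nu$ to $I_a$. Write $\avg$ for the average over $a$, and $\bar\sigma:=\avg\sigma_a$. For every choice of signs, $g=\delta b_{k+l}\sum_a\pm\sigma_a$ is admissible in Lemma~\ref{lem:reduce}(b). So, for consecutive agents $i,j$,
\[
|I|\,b_{k+l}\avg|(L^\dagger\sigma_a)_i-(L^\dagger\sigma_a)_j|\le9K/n.
\]
Summing along $I$ shows that the average oscillation of $L^\dagger\sigma_a$ on $I$ is at most $9K/b_{k+l}$. Since $\sigma_a$ and $\bar\sigma$ are probability vectors on $I$, and $\avg(\sigma_a-\bar\sigma)=0$, we get
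\begin{equation}
\avg(\sigma_a-\bar\sigma)^TL^\dagger(\sigma_a-\bar\sigma)\le9K/b_{k+l}.
\label{eq:upper}
\end{equation}

If $I_a$ lies in the middle half of $I$, define
\[
h_a(s):=\log^+\frac{|I|}{4\max\{\rho(s,o_a),\delta\}},
\]
and otherwise let $h_a=0$. These functions vanish outside $I$, and we identify them with their values at the agents. In the first case $\sigma_a^Th_a=(l-2)\log2$. Moreover $\bar\sigma^Th_a\le C$, because $\bar\sigma$ gives mass $2^{-l}$ to each subarc. Thus, for large $l$,
\begin{equation}
\avg(\sigma_a-\bar\sigma)^Th_a\ge l/C.
\label{eq:pairing}
\end{equation}
For two points $s,s'$ at distance $\rho$, group the centers by their distance to $\{s,s'\}$. This gives
\[
\avg\big(h_a(s)-h_a(s')\big)^2\le C2^{-l}\sum_{j\ge1}\log^2\Big(1+\frac\rho{j\delta}\Big).
\]
The sum is at most $C\min\{\rho/\delta,\rho^2/\delta^2\}$. Since also $\avg h_a(s)^2\le C$ for every $s$, the left-hand side is at most
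\[
C\frac\rho{|I|}\min\{\rho/\delta,\,1,\,|I|/\rho\}.
\]
Apply (\ref{eq:nocancel}) to the agents in $I$ with $\theta_{k'}=\min\{2^{k+l-k'},1,2^{k'-k}\}$, for which $\|\theta\|\le C\sqrt l$. We obtain
\begin{equation}
\avg h_a^TLh_a\le C\sqrt{lJ}\,\nu(I)/|I|.
\label{eq:testenergy}
\end{equation}
By Cauchy--Schwarz, the square of the left-hand side of (\ref{eq:pairing}) is at most the product of those of (\ref{eq:upper}) and (\ref{eq:testenergy}). This proves (\ref{eq:growth}).

Choose $l=\lceil C_1(K\sqrt J)^{2/3}\rceil$, with an absolute constant $C_1$ so large that (\ref{eq:growth}) gives $b_k\ge2b_{k+l}$. By (\ref{eq:base}), $2^{\lfloor J/l\rfloor}\le1+9KJ$. If $K\ge J$ we are done. Otherwise $l\ge J/(C\log J)$, which is the stated bound.
\end{proof}

\section{An example}
Let $p^*$ be a regular polygon with $n\ge6$ vertices, centered at the origin. For $c=0$ the cells are equal sectors, and (\ref{eq:weights}) gives the ring with $\omega_{ij}=1/d_{ij}$ on the sides. Take $\mu_i=1/n$, so that $\|f_i\|\le2\pi\mu_i$. If $|(Lu)_i|\le\mu_i$ for all $i$, then no edge carries a current larger than $1/2$. The shorter path between two vertices is at most $\pi/2$ times their distance, so $\Lip(u)\le\pi/4$. Lemma~\ref{lem:reduce}(a) gives $K\le6\pi^2<60$ for every $n$.

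If we remove one edge, then Proposition~\ref{prop:tree} gives $K\ge n/\pi$ for all weights. Adding edges can be equally harmful. The complete graph with unit weights has $f_i=np_i^*$, and $L^\dagger g=g/n$ up to a constant, so Lemma~\ref{lem:reduce}(b) again gives $K\ge n/\pi$.

\section{Conclusions}
For planar shapes, a suitable crossing-free graph with positive weights keeps the steady-state relative distortion within a constant multiple of the calibration error, regardless of the size and the geometry of the swarm. Up to that constant, this answers the design question of \cite{source} for the distortion in the plane, when the sensing graph can be chosen freely. If the dimension is unrestricted, the best amplification factor of the worst shape is $(\log n)^{1-o(1)}$ along the powers of two. We have not determined whether a bounded factor is possible in a fixed dimension $m\ge3$. A numerical value for the planar constant, an efficient computation of the weights, and designs with limited sensing range also remain open.

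\end{document}
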